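# Training Energy-Based Models with $f$-Divergences: The Exact Polynomial-Time Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based models (EBMs) can be trained on variational estimates of any $f$-divergence. The choice of divergence matters when the model is misspecified, and in that case it has been unclear how well an efficient method can minimize it. In this paper, we answer this question for log-linear EBMs with energies in $[0,L]$. For every $f$ and $L$, we characterize the best approximation factor achievable from samples in polynomial time. We give an algorithm that attains it and prove that no smaller factor is possible unless $\mathrm{NP}=\mathrm{RP}$. For total variation, the factor is exactly $2+L/(1-e^{-L})$. For Jensen–Shannon and squared Hellinger it is $\Theta(L)$, an order that maximum likelihood already attains. For reverse KL it is at least $e^L$. Among differentiable $f$-divergences, only KL has factor one.

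## 1. Introduction

A generative model of limited capacity cannot reproduce its data, so the training objective decides which errors it makes. Maximum likelihood minimizes the KL divergence, which forces the model to cover all of the data. Jensen–Shannon, squared Hellinger and reverse KL allow the model to give up part of the data and fit the rest more closely. Variational methods have made these objectives available for implicit generative models (Nguyen et al., 2010; Nowozin et al., 2016).

Yu et al. (2020) brought this choice to EBMs. Their $f$-EBM method replaces contrastive divergence (Hinton, 2002) by a game between the energy and a critic. They remark that they know no $f$-divergence other than KL whose gradient can be estimated directly from samples. They also prove local convergence when the model contains the data distribution, and leave global convergence open. However, when the model contains the data distribution, all divergences have the same minimizer. The question behind their work therefore remains: *when the model is misspecified, how well can an efficient algorithm minimize a given $f$-divergence?*

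In this paper, we settle this question for log-linear EBMs, where the likelihood is concave and any new difficulty is due to the divergence. We identify two obstacles. Samples reveal only an average of the data density, and efficient optimization finds only an average of the best energy. We combine them in one inequality between finite random variables, and prove that its best constant is exactly the optimal polynomial-time approximation factor. We also determine the optimal factor when the ideal $f$-EBM critic is given for free. Finally, we evaluate these constants. For Jensen–Shannon and squared Hellinger, no polynomial-time method improves on the worst-case factor of maximum likelihood by more than a constant, even with the ideal critic and an exact sampler.

## 2. Preliminaries

### 2.1. The $f$-Divergence Family

Let $f:(0,\infty)\to[0,\infty)$ be convex and vanish only at $1$. The usual generators take this form after subtracting a multiple of $u-1$, which leaves the divergence unchanged. All densities are taken with respect to a probability measure, whose expectation we denote by $\mathbb E$. We write
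$$d(a,b)=b\,f(a/b),\qquad D_f(p\|q)=\mathbb E\,d(p,q).$$
The function $d$ is jointly convex and locally Lipschitz.

The generators of KL, reverse KL, squared Hellinger and total variation (TV) are $u\log u-u+1$, $\;u-1-\log u$, $\;(\sqrt u-1)^2$ and $|u-1|/2$. The $\alpha$-divergence has generator $(u^\alpha-1-\alpha(u-1))/(\alpha(\alpha-1))$.

### 2.2. Log-Linear Energy-Based Models

An energy $R$ defines the density $q[R]=e^{-R}/\mathbb E e^{-R}$. A *log-linear EBM* consists of a base distribution $\mu$ on a finite set $\mathcal X$, a feature map $\phi$ with rational vector values, and a rational polytope $\Theta$ given by linear inequalities. Its members are
$$q_\theta=q[E_\theta],\qquad E_\theta(x)=\langle\theta,\phi(x)\rangle,\qquad\theta\in\Theta.$$
We fix a rational $L>0$ and assume $0\le E_\theta\le L$ for all $\theta\in\Theta$.

A learner receives $\Theta$, can evaluate $\phi$, and can draw samples from $\mu$ and from the data distribution, which has an unknown density $p$. The size $n$ of an instance bounds the bit lengths of $\Theta$, of each point $x$, and of $\phi(x)$. Thus $\mathcal X$ may be exponentially large. For fixed $L$, rejection sampling gives exact samples from any $q_\theta$, so MCMC mixing plays no role.

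**Definition 1.** A factor $\sigma$ is *achievable* for $(f,L)$ if, for all constants $B>1$ and $\varepsilon>0$, some randomized algorithm running in time polynomial in $n$ returns $\hat\theta\in\Theta$ with
$$\mathbb E_{\hat\theta}\,D_f(p\|q_{\hat\theta})\le\sigma\min_{\theta\in\Theta}D_f(p\|q_\theta)+\varepsilon$$
whenever $1/B\le p\le B$. It is *achievable with an exact critic* if this holds for algorithms that may also evaluate $\log p+c$, where $c$ is an unknown constant.

The second notion idealizes $f$-EBM, whose optimal critic has this form (Yu et al., 2020, Theorem 2).

## 3. Method

### 3.1. Challenges of Training Misspecified EBMs

**The data density is hidden.** Suppose $p$ fluctuates randomly among many points with the same features. Polynomially many samples reveal only its local mean. This is harmless for KL, since the log-likelihood is linear in $p$. For other divergences, the fluctuations can change which model is best.

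**Good energies are hidden.** Suppose the best model discards a small part of a region by giving it high energy. Finding that part may be NP-hard, while it is easy to raise the energy of the whole region by the same average amount. This is also harmless for KL, which is convex in the energy. It is costly for a divergence that tolerates discarded data.

### 3.2. The Threshold

The following definition describes both challenges on a finite probability space.

**Definition 2.** A *template* consists of a random variable $C$ on a finite probability space, a positive density $t=t(C)$, positive weights $w_1,\dots,w_m$ summing to one, and random variables $(R_j,T_j)_{j\le m}$ such that
$$0\le R_j\le L,\qquad T_j>0,\qquad \mathbb E[T_j\mid C,R_j]=t.$$
For $\lambda$ in the probability simplex $\Delta_m$, let $M_\lambda=\sum_j\lambda_j\mathbb E[R_j\mid C]$. Define $\sigma_f(L)\in[1,\infty]$ as the least $\sigma$ such that every template satisfies
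$$\min_{\lambda\in\Delta_m}\sum_jw_jD_f\big(T_j\,\|\,q[M_\lambda]\big)\;\le\;\sigma\sum_jw_jD_f\big(T_j\,\|\,q[R_j]\big).\tag{1}$$
Define $\rho_f(L)\le\sigma_f(L)$ in the same way, using only templates with $m=1$ and $T_1=t$.

Intuitively, $C$ is what the learner can resolve. In scenario $j$, the data density is $T_j$ and the model contains the energy $R_j$. The learner sees the same density $t$ in every scenario, and it can find only the averaged energies $M_\lambda$.

### 3.3. Tractable Optimization

Algorithm 1 turns inequality (1) into a learner. Like $f$-EBM, it uses a critic $t$ in place of $p$. This critic need not be close to $p$. It only has to agree with $p$ on certain polynomials of the energies.

The algorithm then plays against *relaxed scenarios*. Such a scenario consists of a parameter $\theta$ and, at each point $x$, a random pair $(R,T)$ with means $(E_\theta(x),t(x))$. Worst-case relaxed scenarios can be found by linear programming, and (1) supplies a good response to every mixture of them.

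> **Algorithm 1. Training with a calibrated critic** (details in Appendix A)
>
> 1. **Input:** the model, and samples from the data and from $\mu$.
> 2. Fit the critic $t$ by boosting over polynomial features.
> 3. Replace $\mu$ by the empirical distribution of a fresh sample.
> 4. **For** $i=1,\dots,k=\lceil\varepsilon^{-3}\rceil$:
>    - Find a regularized worst-case mixture of relaxed scenarios against $\theta_1,\dots,\theta_{i-1}$.
>    - Let $\theta_i$ be a best response in the convex hull of the parameters of these scenarios.
> 5. **Output:** $\theta_i$ for a uniformly random $i$.

**Theorem 1.** *For every $f$ and $L$, the factor $\sigma_f(L)$ is achievable, and the factor $\rho_f(L)$ is achievable with an exact critic, whenever they are finite.*

*Proof.* See Appendix A. ∎

## 4. Theoretical Analysis

In this section, we show that Algorithm 1 is optimal. The main tool is a reduction that turns any template into a family of hard instances with arbitrarily small loss. A Label Cover instance hides the energies $R_j$, and a random function hides the densities $T_j$.

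**Theorem 2.** *Suppose $\mathrm{NP}\ne\mathrm{RP}$. For every $f$ and $L$, no factor below $\sigma_f(L)$ is achievable, and no factor below $\rho_f(L)$ is achievable with an exact critic.*

*Proof.* See Appendix B. ∎

The hard instances have efficiently computable partition functions. With Theorems 1 and 2, questions about efficient training become questions about inequality (1). We first ask which divergences admit small factors.

**Theorem 3.** *Let $f$ be differentiable.*

*(a) For each $L>0$, we have $\sigma_f(L)=1$ if and only if $D_f$ is a multiple of KL.*

*(b) If $\sup_L\rho_f(L)<\infty$, then $f(0+)<\infty$ and, for some $c>0$, $f(u)\ge c\,u\log u$ for all $u\ge e$.*

*Proof.* See Appendix C. ∎

Part (a) confirms that KL is exceptional. For any other differentiable $f$, it rules out a general polynomial-time guarantee of convergence to the best model, for $f$-EBM or any other method, unless $\mathrm{NP}=\mathrm{RP}$.

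Part (b) limits the trade-off between covering modes and dropping them. Even with an exact critic, a factor independent of $L$ requires that dropped data be penalized at least as strongly as under KL, up to a constant. It also requires that the penalty per unit of spurious model mass be bounded.

## 5. Related Work

Without computational limits, misspecified models can be fitted within a constant factor. The estimator of Yatracos (1985) achieves factor $3$ in TV, and $\rho$-estimators achieve a constant in Hellinger distance (Baraud et al., 2017). Bousquet et al. (2019) proved that $3$ is optimal for learners that output a member of the model, and asked about other $f$-divergences. Aamand et al. (2025) extended their lower bound to mixtures, and Modak et al. (2025) gave a Hellinger lower bound. We borrow the birthday argument from this line of work, and our TV template adapts its constructions.

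On the computational side, Compton and Li (2026) give fast Hellinger estimators for univariate mixtures. Closest to our question, Rohatgi et al. (2025) study misspecified autoregressive models. They bound the Hellinger factor of maximum likelihood logarithmically in a density bound, and rule out constant factors for linear models under an average-case assumption. The likelihood bound in Theorem 4(b) is of this known type. Jiang et al. (2026) use Label Cover with soft labels for proper autoregressive learning. We are not aware of an earlier exact threshold for the problem of Definition 1.

Matching a generic algorithm with a reduction built from its own gap instances follows Raghavendra (2008). Our critic uses the boosting argument of Trevisan et al. (2009) and Hébert-Johnson et al. (2018), which Gopalan et al. (2022) applied to density ratios, together with polynomial features as in Kalai et al. (2008). Solving a game by responding to a no-regret player is due to Freund and Schapire (1999).

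## 6. Examples

We now evaluate the thresholds for TV and for the divergences considered by Yu et al. (2020).

**Theorem 4.**

*(a) For total variation,*
$$\rho_f(L)=\frac{L}{1-e^{-L}},\qquad\sigma_f(L)=2+\frac{L}{1-e^{-L}}.$$

*(b) Suppose $f(u)$ is bounded above and below by positive multiples of $(\sqrt u-1)^2$. There are $c_1,c_2>0$, depending only on $f$, such that for $L\ge1$,*
$$c_1L\le\rho_f(L)\le\sigma_f(L)\le c_2L.$$
*Every $\varepsilon$-maximizer $\hat\theta$ of the expected log-likelihood satisfies*
$$D_f(p\|q_{\hat\theta})\le c_2\big(L\min_\theta D_f(p\|q_\theta)+\varepsilon\big).$$
*For Jensen–Shannon and squared Hellinger, $\sigma_f(L)/\rho_f(L)\to1$ as $L\to\infty$.*

*(c) If $f(0+)=\infty$, then $\sigma_f(L)\ge e^L$. For the $\alpha$-divergence with $\alpha>1$, $\sigma_f(L)\ge e^{(\alpha-1)L}$.*

*Proof.* See Appendix D. ∎

*Table 1. Optimal polynomial-time factors for training from samples.*

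| Divergence | $\sigma_f(L)$ |
|---|---|
| KL | $1$ |
| Total variation | $2+L/(1-e^{-L})$ |
| Jensen–Shannon, squared Hellinger, $0<\alpha<1$ | $\Theta(L)$ |
| Reverse KL, $\alpha<0$ (including Neyman $\chi^2$) | $\ge e^L$ |
| $\alpha>1$ (including Pearson $\chi^2$) | $\ge e^{(\alpha-1)L}$ |

The TV factor exceeds the statistical factor $3$ for every $L>0$, and tends to $3$ as $L\to0$. For TV, Jensen–Shannon and squared Hellinger, an exact critic changes only lower-order terms as $L$ grows. The main cost for these divergences comes from optimizing the energy.

## 7. Discussion and Future Work

We have determined the optimal polynomial-time factor for training log-linear EBMs in every $f$-divergence. The result concerns the worst case, so it does not contradict the empirical gains reported for $f$-EBM. It shows that a theory of those gains must use further structure in the data or the features.

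Several limitations remain. The degree of the running time of Algorithm 1 depends on $f,L,B$ and $\varepsilon$, so the algorithm establishes the threshold but is not practical. The lower bound applies to learners that output a member of the model, and does not cover later corrections such as rejection sampling with the critic. Finally, a closed form for the Hellinger threshold is open.

## A. Proof of Theorem 1

### A.1. Notations and Setup

Let $\sigma=\sigma_f(L)$, take $B$ rational, and put $I=[1/B,B]$. It suffices to obtain additive error $O(\varepsilon)$ for small rational $\varepsilon$. The notation $O(\cdot)$ hides dependence on $f,L,B$ only, while a "constant" may also depend on $\varepsilon$. Values of $f$, $\exp$ and $\sigma$ are needed only to constant accuracy on compact ranges, so they can be read from finite tables.

For random variables $a,a'\in[1/(2B),2B]$ and $R,R'\in[0,L]$, local Lipschitz continuity gives
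$$\big|\mathbb E\,d(a,q[R])-\mathbb E\,d(a',q[R'])\big|\le O\big(\mathbb E|a-a'|+\mathbb E|R-R'|\big).\tag{2}$$

We use two standard results.

**Uniform convergence** (Haussler, 1992). Take a $D$-dimensional vector space of functions, clip its members to $[-1,1]$, and multiply them by a fixed function with values in $(0,1]$. This class has pseudo-dimension at most $D$. Hence $\mathrm{poly}(D,1/\zeta,\log(1/\delta))$ samples estimate all its means within $\zeta$, with probability at least $1-\delta$.

**Frank–Wolfe** (Jaggi, 2013, Theorem 1). Consider a concave quadratic with Hessian norm at most one on a compact convex set of diameter $O(1)$. A $\delta$-maximizer is obtained as a convex combination of the answers to $O(1/\delta)$ linear maximizations over the set, each solved within a small multiple of $\delta$.

Let $k=\lceil\varepsilon^{-3}\rceil$. For $s,t\in I$ and $z=(z_0,\dots,z_k)\in[-L,L]^{k+1}$, define
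$$g(s,z)=\frac1k\sum_{i=1}^kd(s,e^{-z_i})-\sigma\,d(s,e^{-z_0}),$$
$$G(t,z)=\max\{\mathbb E\,g(T,z):\ T\in I\text{ random},\ \mathbb ET=t\}.$$
Thus $G(\cdot,z)$ is the least concave majorant of $g(\cdot,z)$. On an interval, taking this majorant does not increase the Lipschitz constant. Hence $g$ and $G$ are $O(1)$-Lipschitz in all their arguments, for the supremum norm.

For a tuple $(\theta_0,\dots,\theta_k)\in\Theta^{k+1}$, let $z_i(x)=-\log q_{\theta_i}(x)\in[-L,L]$. Then
$$\mathbb E_\mu g(p,z)=\frac1k\sum_{i=1}^kD_f(p\|q_{\theta_i})-\sigma D_f(p\|q_{\theta_0}).\tag{3}$$
Our goal is to choose $\theta_1,\dots,\theta_k$ so that (3) is at most $O(\varepsilon)$ for every $\theta_0$.

### A.2. Learning the Critic

**Lemma 1.** *In polynomial time one can construct an efficiently evaluable $t:\mathcal X\to I$ such that, with probability at least $1-\varepsilon$, we have $|\mathbb E_\mu t-1|\le\varepsilon$ and*
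$$\mathbb E_\mu g(p,z)\le\mathbb E_\mu G(t,z)+2\varepsilon\quad\text{for all tuples in }\Theta^{k+1}.$$

*Proof.* First, there is a polynomial $\Gamma$ such that
$$g(s,z)\le G(t,z)+\Gamma(t,z)(s-t)+\varepsilon\tag{4}$$
for all $s,t\in I$ and $z\in[-L,L]^{k+1}$. Indeed, at any one point $(t,z)$, a supergradient of $G(\cdot,z)$ is a valid slope with zero error. The same slope is valid with error $\varepsilon/2$ in a neighborhood. Valid slopes form a convex set, so a partition of unity gives a continuous choice. The Weierstrass theorem then gives $\Gamma$.

Let $K=\deg\Gamma$, let $A\ge1$ be an integer bounding $|\Gamma|$ on this domain, and put $\zeta=\varepsilon/(3A)$. For a given function $t$, let $\mathcal F_t$ be the space of polynomials of degree at most $K$ in $(t(x),\phi(x))$. Its dimension is polynomial in $n$. Each $z_i$ is affine in $\phi$, so $\mathcal F_t$ contains the functions $\pm1/A$ and $\pm\Gamma(t,z)/A$ for all tuples. These functions are bounded by one on $\mathcal X$.

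Start from $t\equiv1$. In each round, draw fresh samples and maximize the empirical version of
$$\mathbb E_\mu[(p-t)\psi]=\mathbb E_{\rm data}\psi-\mathbb E_\mu[t\psi]$$
over $\psi\in\mathcal F_t$ with $|\psi|\le1$ at all sampled points. This is a linear program. Clip its solution to $[-1,1]$. By uniform convergence, we may assume that empirical and true values differ by at most $\zeta$ for all clipped members of $\mathcal F_t$.

If the optimum exceeds $2\zeta$, replace $t$ by $t+\zeta\psi$, clipped to $I$. Since $p$ takes values in $I$, this lowers $\mathbb E_\mu(p-t)^2$ by at least $2\zeta^2-\zeta^2$. There are therefore at most $B^2/\zeta^2$ updates. This number is constant, so all bit lengths remain polynomial, and a union bound makes the failure probability at most $\varepsilon$.

If the optimum is at most $2\zeta$, stop. The functions listed above then have true value at most $3\zeta=\varepsilon/A$. Thus $|\mathbb E_\mu t-1|\le\varepsilon$ and $\mathbb E_\mu[(p-t)\Gamma(t,z)]\le\varepsilon$ for all tuples. Taking $s=p(x)$ in (4) and averaging finishes the proof. ∎

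### A.3. Solving the Relaxed Game

Let $\mu_N$ be uniform on a list of $N$ points, with expectation $\mathbb E_N$. Write $q_\theta^N$ and $z^N$ for the quantities normalized under $\mu_N$.

**Lemma 2.** *Suppose $t$ takes values in $I$ and $|\mathbb E_Nt-1|\le2\varepsilon$. In polynomial time one can find $\theta_1,\dots,\theta_k$ such that $\mathbb E_NG(t,z^N)\le O(\varepsilon)$ for every $\theta_0\in\Theta$.*

*Proof.* Fix grids in $[0,L]$ and $I$ that contain the endpoints, have mesh at most $\varepsilon$, and have $O(1/\varepsilon)$ points. A *relaxed scenario* $y=(\theta,\pi)$ consists of $\theta\in\Theta$ and, for each listed point $x$, a distribution $\pi_x(r,s)$ on the product grid such that
$$\sum_{r,s}\pi_x(r,s)\,r=E_\theta(x),\qquad\sum_s\pi_x(r,s)\,(s-t(x))=0\ \text{ for every }r.\tag{5}$$
The scenarios form a polytope of polynomial size.

Draw $x\sim\mu_N$ and $(R,T)\sim\pi_x$, and let $c(y)=\mathbb E\,d(T,q[R])$. The regret of a parameter $\theta'$ against $y$ is
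$$\mathbb E\,d(T,q^N_{\theta'}(x))-\sigma c(y)=\langle a(y),v(\theta')\rangle,$$
where
$$a(y)=\Big(\big(\textstyle\sum_r\pi_x(r,s)\big)_{x,s},\ c(y)\Big),\qquad v(\theta')=\Big(\big(d(s,q^N_{\theta'}(x))\big)_{x,s},\ -\sigma\Big).$$
The inner product averages over $x$, sums over $s$, and adds the product of the last coordinates. Thus $\|a(y)\|=O(1)$ and $\|v(\theta')\|^2=O(1/\varepsilon)$, independently of $N$. Let $\mathcal A$ be the convex hull of the vectors $a(y)$, which is compact.

*Linear maximization over $\mathcal A$.* The normalizer $\mathbb Ee^{-R}\in[e^{-L},1]$ is linear in $\pi$. Once its value is frozen, $a(y)$ is linear in $\pi$ too. Split $[e^{-L},1]$ into short intervals. For each interval, constrain the normalizer to lie in it, freeze its value in $c(y)$ at an endpoint, and solve a linear program. This maximizes any linear functional of constant norm to any constant accuracy.

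*Responses.* Let $\tilde a=\sum_{j\le m}w_ja(y_j)$ be a convex combination, with $m$ constant and $y_j=(\theta^j,\pi^j)$. Take $C=x$ and draw the pairs $(R_j,T_j)\sim\pi^j_x$ independently given $x$. By (5), dividing $t$ and all $T_j$ by $\mathbb E_Nt$ gives a template. By (2), this division changes each divergence by $O(\varepsilon)$.

In this template, $M_\lambda=E_{\theta'}$ for $\theta'=\sum_j\lambda_j\theta^j\in\Theta$. By (1) and (2), searching a constant-size net of $\Delta_m$ therefore finds $\theta'$ with $\langle\tilde a,v(\theta')\rangle\le O(\varepsilon)$.

*Iteration.* Define
$$\Psi(S)=\max_{a\in\mathcal A}\Big(\langle a,S\rangle-\frac\varepsilon2\|a\|^2\Big),$$
and let $a_S$ be the maximizer. Strong concavity gives
$$\Psi(S+v)\le\Psi(S)+\langle a_S,v\rangle+\frac{\|v\|^2}{2\varepsilon}.\tag{6}$$
Set $S_0=0$. In round $i$, use Frank–Wolfe to find a convex combination $\tilde a$ of constantly many $a(y)$ with $\|\tilde a-a_{S_{i-1}}\|\le\varepsilon^2$. By strong concavity, objective accuracy $\varepsilon^5/2$ suffices. Let $\theta_i$ be the response to $\tilde a$, and put $S_i=S_{i-1}+v(\theta_i)/k$.

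Then $\langle a_{S_{i-1}},v(\theta_i)\rangle\le O(\varepsilon)$. Summing (6) and using $\Psi(0)\le0$, we get
$$\max_y\langle a(y),S_k\rangle\le\Psi(S_k)+O(\varepsilon)\le O(\varepsilon)+O\Big(\frac1{\varepsilon^2k}\Big)=O(\varepsilon).\tag{7}$$

Finally, fix $\theta_0$. At each $x$, take a random variable $T$ attaining $G(t(x),z^N(x))$. Round $T$ and $E_{\theta_0}(x)$ independently to adjacent grid points, preserving their means. This gives a scenario $y$ satisfying (5). By (2), $\langle a(y),S_k\rangle$ is within $O(\varepsilon)$ of $\mathbb E_NG(t,z^N)$. Now apply (7). ∎

### A.4. Completing the Proof

Obtain $t$ from Lemma 1, and then draw $N$ fresh points from $\mu$. Approximate $G$ and the exponential uniformly by polynomials. As the parameters vary, the resulting functions of $x$ are uniformly bounded and lie in a vector space of polynomial dimension. By uniform convergence, a polynomial $N$ ensures, with probability at least $1-\varepsilon$, that the empirical means of $t$, of every $e^{-E_\theta}$, and of every $G(t,z)$ are $\varepsilon$-accurate. In particular, $\|z-z^N\|_\infty=O(\varepsilon)$.

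For the parameters from Lemma 2 and every $\theta_0$, we obtain
$$\mathbb E_\mu g(p,z)\le\mathbb E_\mu G(t,z)+2\varepsilon\le\mathbb E_NG(t,z^N)+O(\varepsilon)\le O(\varepsilon).$$
The failure events contribute $O(\varepsilon)$ to the expected loss, since all divergences are $O(1)$. By (3), a uniformly random $\theta_i$ achieves the factor $\sigma$.

With an exact critic $H=\log p+c$, first estimate $e^c=\mathbb E_\mu e^H$ to obtain a function $t$ within $O(\varepsilon)$ of $p$ everywhere. Use scenarios in which only $R$ is random and $T=t(x)$. Minimize $c(y)$ within $\varepsilon$ by the linear programs above, and output the parameter $\hat\theta$ of the resulting scenario $\hat y$. The definition of $\rho=\rho_f(L)$ and the same rounding give
$$\mathbb E_Nd(t,q^N_{\hat\theta})\le\rho\,c(\hat y)+O(\varepsilon)\le\rho\min_\theta\mathbb E_Nd(t,q^N_\theta)+O(\varepsilon).$$
Uniform convergence and (2) transfer this bound to $\mu$ and $p$ as before. ∎

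## B. Proof of Theorem 2

We use the following form of Label Cover hardness (Arora et al., 1998; Raz, 1998). An instance is a bipartite graph on $\mathcal U\cup\mathcal V$ without isolated vertices, with a map $\pi_{uv}:\Sigma\to\Sigma'$ on each edge. A labeling $a:\mathcal V\to\Sigma$, $b:\mathcal U\to\Sigma'$ satisfies $uv$ if $\pi_{uv}(a(v))=b(u)$. For every $\gamma>0$, there are fixed alphabets for which it is NP-hard to distinguish:

- **Yes:** some labeling satisfies every edge.
- **No:** every labeling satisfies at most a $\gamma$ fraction of the edges.

### B.1. The Template

Let $0\le\sigma'<\sigma_f(L)$. Choose a template whose left side in (1), denoted $\beta$, exceeds $\sigma'\delta$, where $\delta=\sum_jw_jD_f(T_j\|q[R_j])$.

We may assume that all probabilities and all values of $t$ and $R_j$ are rational. To arrange this, perturb them slightly and rescale $T_j$ on each level set of $(C,R_j)$ to restore its conditional mean. Both sides of (1) change continuously. Fix $\varepsilon>0$ with $\beta\ge\sigma'\delta+4\varepsilon$, and fix $B$ with all $T_j\in[1/B,B]$.

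Taking a common denominator $K$, we can write
$$(C,R_j,T_j)\overset{\rm law}=\big(C,\ r_j(C,Y),\ \tau_j(C,Y,J)\big),$$
where $Y,J$ are uniform on $\mathbb Z_K$, the variables $C,Y,J$ are independent, and
$$\frac1K\sum_{i\in\mathbb Z_K}\tau_j(c,y,i)=t(c).\tag{8}$$

### B.2. The Model

Take a Label Cover instance of size $n_0$, with $\gamma$ chosen below. A point is $x=(c,u,y,\xi,i)$. Under $\mu$, its components are independent:

- $c$ has the law of $C$;
- $u\in\mathcal U$ has probability proportional to its degree;
- $y\in\mathbb Z_K^{\Sigma'}$, $\xi\in\{0,1\}^{n_0}$ and $i\in\mathbb Z_K$ are uniform.

Let $\Theta$ consist of the nonnegative arrays $(\theta_{j,v,a})$ for which $\lambda_j=\sum_a\theta_{j,v,a}$ does not depend on $v$ and $\sum_j\lambda_j=1$. Define
$$\omega_{j,u}(b)=\frac1{\deg u}\sum_{v\sim u}\ \sum_{a:\,\pi_{uv}(a)=b}\theta_{j,v,a},\qquad E_\theta(x)=\sum_{j,b}\omega_{j,u}(b)\,r_j(c,y_b).$$
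Since $\sum_b\omega_{j,u}(b)=\lambda_j$, the vector $\omega_u=\sum_j\omega_{j,u}$ is a probability distribution on $\Sigma'$. Hence $E_\theta$ is linear in $\theta$ and takes values in $[0,L]$. The model has size polynomial in $n_0$. Its partition function is a sum of polynomially many terms, because $E_\theta$ ignores $\xi$.

Let
$$W(\theta)=\mathbb E_u\sum_b\omega_u(b)^2.$$
Label each $v$ according to $\sum_j\theta_{j,v,\cdot}$ and each $u$ according to $\omega_u$, independently. The expected fraction of satisfied edges is exactly $W(\theta)$. Thus, in the No case, $W(\theta)\le\gamma$ for every $\theta\in\Theta$.

Given $(c,u)$, the energy $E_\theta$ has mean $M_\lambda(c)$. It is a sum of independent terms indexed by $b$, with the $b$-th term in $[0,L\omega_u(b)]$. Therefore, in both cases,
$$\mathbb E_\mu|E_\theta-M_\lambda|\le L\sqrt{W(\theta)}.\tag{9}$$

### B.3. The Reduction

Suppose a polynomial-time learner achieves factor $\sigma'$ for these $B$ and $\varepsilon$. Run it on data with density $t(c)$, and accept if its output $\hat\theta\in\Theta$ has $W(\hat\theta)>\gamma$. A No instance is never accepted.

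Consider a Yes instance with satisfying labeling $(a^*,b^*)$. Call $\bar x=(c,u,y,\xi)$ the *block* of $x$. For each function $s$ from blocks to $\mathbb Z_K$, define
$$p_{j,s}(x)=\tau_j\big(c,\ y_{b^*(u)},\ i+s(\bar x)\big).$$
These densities are used only in the analysis. They have three properties.

1. The parameter with $\theta_{j,v,a^*(v)}=1$ for all $v$ has energy $r_j(c,y_{b^*(u)})$. Under $\mu$, the triple consisting of $c$, this energy and $p_{j,s}$ has the law of $(C,R_j,T_j)$. Hence $\min_\theta D_f(p_{j,s}\|q_\theta)\le D_f(T_j\|q[R_j])$.

2. The loss $F_j(\theta)=D_f(p_{j,s}\|q_\theta)$ does not depend on $s$, since $E_\theta$ ignores $i$. By (2) and (9), we can fix $\gamma$, depending only on $f,L,\varepsilon$ and the template, so that $W(\theta)\le\gamma$ implies $\sum_jw_jF_j(\theta)\ge\beta-\varepsilon$.

3. For uniformly random $s$, polynomially many samples from $p_{j,s}$ are within total variation $o(1)$ of independent samples from $t$. Indeed, by (8), the sampled blocks have the same law in both cases, whatever $s$ is. They are distinct except with probability $\mathrm{poly}(n_0)2^{-n_0}$. Given distinct blocks, their shifts are independent and uniform, and so are the coordinates $i$.

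Apply the learner's guarantee to $p_{j,s}$, and average over $s$ and $j$. Since the losses are bounded, properties 1 and 3 show that the output of our actual run satisfies
$$\mathbb E\sum_jw_jF_j(\hat\theta)\le\sigma'\delta+\varepsilon+o(1)\le\beta-2\varepsilon$$
for large $n_0$. By property 2, the left side is at least $(\beta-\varepsilon)\Pr[W(\hat\theta)\le\gamma]$. We therefore accept with probability at least $\varepsilon/\beta$. Repetition gives $\mathrm{NP}=\mathrm{RP}$.

For a factor below $\rho_f(L)$, use a template with $m=1$ and $T_1=t$. The data density is then exactly $t(c)$, so the reduction can also supply the exact critic. ∎

## C. Proof of Theorem 3

**(a)** Given a template, let $M_j=\mathbb E[R_j\mid C]$, and choose $j_0$ minimizing $\mathbb E[tM_j]+\log\mathbb Ee^{-M_j}$. We have $\mathbb E[T_jR_j]=\mathbb E[tM_j]$, and Jensen's inequality gives $\mathbb Ee^{-R_j}\ge\mathbb Ee^{-M_j}$. Hence
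$$\mathbb E\big[T_j\log q[M_{j_0}]\big]\ge\mathbb E\big[T_j\log q[R_j]\big]\quad\text{for all }j.\tag{10}$$
This proves that KL has factor one.

Conversely, suppose $\sigma_f(L)=1$. Let $C$ be uniform on $\{1,2\}$ and let $t=1$. Take a positive, finitely valued $U$ with mean one, independent of $C$. Set $T_j=U$ on $\{C=j\}$ and $T_j=1$ elsewhere.

For the density $q^x=(1+x,1-x)$, put $F(x)=D_f(T_1\|q^x)$. Then $D_f(T_2\|q^x)=F(-x)$. The function $F$ is convex and, since $f(1)=f'(1)=0$,
$$F'(0)=-\tfrac12\mathbb E\,h(U),\qquad h(u)=uf'(u)-f(u).$$
If $F'(0)\ne0$, there is an arbitrarily small $x_0$ with $F(x_0)<F(0)$. Choose $R_1,R_2\in[0,L]$, functions of $C$, with $q[R_1]=q^{x_0}$ and $q[R_2]=q^{-x_0}$. With equal weights, the left side of (1) is at least $F(0)$ by convexity, while the right side is $F(x_0)$. This is a contradiction.

Thus $\mathbb Eh(U)=0$ for all such $U$. Two-point distributions give $h(u)=c(u-1)$ for a constant $c$. Since $h(u)=u^2(f(u)/u)'$ and $f(1)=0$, we obtain $f(u)=c(u\log u-u+1)$.

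**(b)** We use templates with $m=1$ and $T_1=t=1$, in which $C$ has a rare class of probability $a$ and a common class. Write $M=\mathbb E[R\mid C]$ and $\ell(s)=e^{-s}f(e^s)$, so that
$$D_f(1\|q[R])=\mathbb E\,\ell\big(R+\log\mathbb Ee^{-R}\big).$$

For $L\ge1$, let $R=L$ on a $1/L$ fraction of the rare class and $R=0$ elsewhere. Then $M$ is the indicator of the rare class. As $a\to0$, both log-normalizers are $O(a)$. Since $\ell(0)=\ell'(0)=0$,
$$D_f(1\|q[R])=a\,\ell(L)/L+o(a),\qquad D_f(1\|q[M])=a\,\ell(1)+o(a).$$
Therefore
$$\rho_f(L)\ge L\,\ell(1)/\ell(L).\tag{11}$$
This uses differentiability only at $1$. If $\rho_f$ is bounded, it gives $f(e^L)\ge cLe^L$ for all $L\ge1$.

Now suppose $f(0+)=\infty$. Fix $A>0$, let $K$ be large, and set $a=e^{-K-A}$. Let $R=0$ on the rare class. On the common class, let $R$ equal $K$ or $K+2A$ with equal probability. Then $Z=\mathbb Ee^{K-R}\in[1/2,2]$. Put $u=Ze^{-K}$.

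Under $q[R]$, the rare class has density $1/u$ and mass at most $2e^{-A}$. On the common class the density lies in $[e^{-2A}/2,2]$. Under $q[M]$, the rare class has mass at least $1/2$ and, by Jensen's inequality, density at least $1/u$. Since $f$ decreases on $(0,1]$,
$$D_f(1\|q[R])\le C_A+2e^{-A}f(u),\qquad D_f(1\|q[M])\ge f(u)/2,$$
where $C_A$ does not depend on $K$. Letting $K\to\infty$ gives $\sup_L\rho_f(L)\ge e^A/4$ for every $A$. ∎

## D. Proof of Theorem 4

**Lemma 3.** *If $D_f^{1/r}$ is a metric, then $\sigma_f(L)\le(2+\rho_f(L)^{1/r})^r$.*

*Proof.* In a template, let $\delta_j=D_f(T_j\|q[R_j])$, choose $j_0$ minimizing $\delta_j$, and put $M=\mathbb E[R_{j_0}\mid C]$. Jensen's inequality gives $D_f(t\|q[R_j])\le\delta_j$. Hence $D_f(t\|q[M])\le\rho_f(L)\delta_{j_0}\le\rho_f(L)\delta_j$ for every $j$. Apply the triangle inequality along $T_j,\ q[R_j],\ t,\ q[M]$. ∎

### D.1. Total Variation

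Let $\Lambda=L/(1-e^{-L})$. By Lemma 3, it suffices to prove $\rho_f(L)\le\Lambda$ and $\sigma_f(L)\ge2+\Lambda$.

*Upper bound.* Let $\kappa(s)=(1-e^{-s})_+$. By concavity, $s\le\Lambda\kappa(s)$ on $[0,L]$. Suppose $S$ takes finitely many values in an interval of length $L$. Put $b=\max(0,\min S)$ and $U=(S-b)_+\in[0,L]$. Then $\kappa(S)=\kappa(b)+e^{-b}\kappa(U)$, so
$$\kappa(\mathbb ES)\le\kappa(b+\mathbb EU)\le\kappa(b)+e^{-b}\mathbb EU\le\Lambda\,\mathbb E\kappa(S).\tag{12}$$
Now take $S=\log(t/q[R])$ and $M=\mathbb E[R\mid C]$. Since $\mathbb Ee^{-M}\le\mathbb Ee^{-R}$, we have $q[M]\ge te^{-\mathbb E[S\mid C]}$. Applying (12) conditionally on $C$ gives
$$\mathrm{TV}(t,q[M])=\mathbb E(t-q[M])_+\le\mathbb E\big[t\,\kappa(\mathbb E[S\mid C])\big]\le\Lambda\,\mathbb E[t\,\kappa(S)]=\Lambda\,\mathrm{TV}(t,q[R]).$$

*Lower bound.* Fix $m\ge3$, equal weights, and $t=1$. Let $C$ have classes $A_j^+$ and $A_j^-$ for $j\le m$, each of probability $a=m^{-2}$, and one further class with the remaining probability.

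For small $\eta>0$, set $R_j=\eta$, with two exceptions. On $A_j^-$, set $R_j=0$. On a fraction
$$\nu=\frac{e^\eta-1}{1-e^{\eta-L}}$$
of $A_j^+$, set $R_j=L$. Then $q_j=q[R_j]=e^{\eta-R_j}$, and $\delta=\mathrm{TV}(1,q_j)=a(e^\eta-1)$.

Let $\chi$ be an independent Bernoulli variable with mean $\sqrt\eta$, and set
$$T_j=q_j+(1-q_j)\,\chi/\sqrt\eta.$$
For small $\eta$, this is positive and has conditional mean one given $(C,R_j)$. Moreover,
$$\mathrm{TV}(T_j,q_j)=\delta,\qquad\mathrm{TV}(T_j,1)=2(1-\sqrt\eta)\,\delta.$$

Fix $\lambda$ and put $q=q[M_\lambda]$. The function $M_\lambda-\eta$ equals $\lambda_j\nu(L-\eta)=\lambda_j\Lambda\eta+O(\eta^2)$ on $A_j^+$, equals $-\lambda_j\eta$ on $A_j^-$, and vanishes on the remaining class. Also $1-q=M_\lambda-\mathbb EM_\lambda+O(\eta^2)$. Integrating over $\bigcup_jA_j^+$ gives, uniformly in $\lambda$,
$$\mathrm{TV}(1,q)\ge a\Lambda\eta-ma^2(\Lambda-1)\eta-O(\eta^2)\ge(1-1/m)\Lambda\delta-O(\eta^2).$$
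Since $T_j=1$ outside $A_j^+\cup A_j^-$,
$$\mathrm{TV}(T_j,q)\ge\mathrm{TV}(T_j,1)+\mathrm{TV}(1,q)-\mathbb E\big[|q-1|\,\mathbf 1_{A_j^+\cup A_j^-}\big].$$
These sets are disjoint, so averaging over $j$ yields
$$\frac1m\sum_j\mathrm{TV}(T_j,q)\ge2(1-\sqrt\eta)\,\delta+(1-2/m)\,\mathrm{TV}(1,q).$$
Divide by $\delta$, let $\eta\to0$, and then let $m\to\infty$. This gives $\sigma_f(L)\ge2+\Lambda$.

### D.2. Divergences Comparable to Squared Hellinger

Here $f'(1)=0$ and $\ell$ is bounded on $[0,\infty)$, so (11) gives $\rho_f(L)\ge c_1L$.

For the upper bounds, write $\mathsf H^2(p,q)=\mathbb E(\sqrt p-\sqrt q)^2$. Let $q$ and $\hat q$ have energies in $[0,L]$, put $u=\log(\hat q/q)\in[-2L,2L]$, and suppose $\mathbb E[pu]\ge-\varepsilon$. Let $h=\mathsf H(p,q)$ and
$$K=\mathrm{KL}(q\|\hat q)=\mathbb E[q(e^u-1-u)].$$
The inequality $e^u-1-u\ge u^2/(2+|u|)$ gives $\mathbb E[qu^2]\le(2+2L)K$. Using the identity
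$$p-q=2\sqrt q\,(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$$
and Cauchy–Schwarz, we get
$$K\le\mathbb E[(p-q)u]+\varepsilon\le2h\sqrt{(2+2L)K}+2Lh^2+\varepsilon\le K/2+(4+6L)h^2+\varepsilon.$$
Since $\mathsf H^2(q,\hat q)\le K$, it follows that
$$\mathsf H^2(p,\hat q)\le2h^2+2K\le(18+24L)\,\mathsf H^2(p,q)+4\varepsilon.$$
As $D_f$ is comparable to $\mathsf H^2$, this proves the claim about maximum likelihood. By (10), the same inequality applies in any template with $p=T_j$, $q=q[R_j]$, $\hat q=q[M_{j_0}]$ and $\varepsilon=0$. Hence $\sigma_f(L)\le c_2L$.

The square roots of squared Hellinger and Jensen–Shannon are metrics (Endres and Schindelin, 2003, for the latter). Lemma 3 with $r=2$, together with $\rho_f(L)\to\infty$, gives $\sigma_f(L)/\rho_f(L)\to1$.

### D.3. Exponential Lower Bounds

Let $C$ be uniform on $\{1,\dots,m\}$ with $m\ge2$, and take equal weights and $t=1$. For a positive, finitely valued $U$ with mean one, independent of $C$, set $T_j=U$ on $\{C=j\}$ and $T_j=1$ elsewhere. The function $J(b)=\mathbb E\,d(U,b)$ is convex. Hence every density $q=q(C)$ satisfies
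$$\sum_jD_f(T_j\|q)\ge\frac1m\sum_jJ(q(j))\ge J(1).$$
If each $R_j$ is a function of $C$ with $q[R_j]=b$ on $\{C=j\}$, then
$$\sum_jD_f(T_j\|q[R_j])\le J(b)+C_0,$$
where $C_0$ does not depend on $U$.

If $f(0+)=\infty$, take $R_j=L\mathbf 1\{C=j\}$, so that $b<1$. Let $U$ be uniform on $\{\tau,2-\tau\}$. For $\tau<b$, we have $J(1)\ge f(\tau)/2$ and $J(b)\le bf(\tau)/2+O(1)$. Letting $\tau\to0$ gives $\sigma_f(L)\ge1/b$, which tends to $e^L$ as $m\to\infty$.

For $\alpha>1$, take $R_j=L\mathbf 1\{C\ne j\}$. Now
$$J(b)=\frac{b^{1-\alpha}\,\mathbb EU^\alpha}{\alpha(\alpha-1)}+O(1).$$
Letting $\mathbb EU^\alpha\to\infty$ gives $\sigma_f(L)\ge b^{\alpha-1}$, which tends to $e^{(\alpha-1)L}$ as $m\to\infty$. ∎
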